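\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LR}{\mathrm{LR}}

\title{\textbf{Ordering Information and Entropy in the\\ Multispecies TASEP with Many Particles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $W_t$ be the left-to-right order of $n$ distinct species in the totally asymmetric
simple exclusion process (TASEP), started on consecutive sites. For a uniform initial order
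on $\Z$, we prove that the mutual information between $W_0$ and $W_t$ is
$(n-t/2)\log(n/t^{2/3})+O(n)$ for $1\le t\le n$ and
$\frac{n^2}{6t}\log\frac{n^2}{t}+O(n^2/t)$ for $n\le t\le n^2$, and that it tends to zero
when $t/n^2\to\infty$. On a closed segment of $n$ sites, where the dynamics is the oriented
swap process, it is $(n-t)\log(n/t^{2/3})+O(n)$ for $1\le t\le n$. From any fixed initial
order, in either geometry, the entropy of $W_t$ is at most $Cn$ at all times. Both results
come from the structure of the permutation generated by the clocks: on the
Kardar--Parisi--Zhang scale it consists of few decreasing chains with sparse projections.
Under long-range swaps with a uniform initial order, the information is instead
$n\log(n/t^{1/2})+O(n)$ for $1\le t\le n^2$ and of order $n^3/t$ afterwards.
\end{abstract}

\section{Introduction}

Place $n$ particles of different strengths on consecutive sites of $\Z$. In the
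multispecies totally asymmetric simple exclusion process (TASEP), each particle tries at
rate one to exchange places with the content of the next site on its right. It succeeds
unless that site holds a stronger particle. Following Lee~\cite{Lee}, we observe only the
\emph{species word} $W_t$, the order in which the particles stand at time $t$. How much of
$W_0$ can be recovered from it? We measure this by the mutual information
\[
 I(W_0;W_t)=H(W_t)-H(W_t\mid W_0),
\]
where $H$ is Shannon entropy in nats.

Lee studied this quantity as $t\to\infty$ with $n$ fixed. For the TASEP he treated two
particles and found $t^{-1/2}$ decay, against $t^{-1}$ for a long-range swap dynamics. Such
limits describe the last fraction of a nat. A uniform word starts with $\log n!$ nats, and
to see how these are lost one must let $n$ and $t$ grow together. We do so in two
geometries. On the \emph{line}, all sites outside the initial block are vacant. On the
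\emph{segment}, the particles are confined to their $n$ initial sites. The dynamics is then
the oriented swap process~\cite{AHR}, which sorts a list by comparing randomly chosen
neighbors.

\subsection{Main results}

Theorem~\ref{thm:main} determines the information, Theorem~\ref{thm:entropy} bounds the
entropy produced by the dynamics, and Theorem~\ref{thm:LR} treats long-range swaps.
Throughout, the species are distinct, the initial sites are consecutive, and all implied
constants are absolute.

\paragraph{The information at all time scales.}
Let $W_0$ be uniform. On the line,
\begin{equation}\label{eq:line}
 I(W_0;W_t)=
 \begin{cases}
  \displaystyle\Bigl(n-\frac t2\Bigr)\log\frac{n}{t^{2/3}}+O(n), & 1\le t\le n,\\[2ex]
  \displaystyle\frac{n^2}{6t}\log\frac{n^2}{t}+O\Bigl(\frac{n^2}{t}\Bigr), & n\le t\le n^2,\\[2ex]
  O\bigl((n^2/t)^{1/5}\bigr), & t\ge n^2.
 \end{cases}
\end{equation}
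On the segment,
\begin{equation}\label{eq:segment}
 I(W_0;W_t)=(n-t)_+\log\frac{n}{t^{2/3}}+O(n),\qquad t\ge1.
\end{equation}
For $1\le t\le n/\log n$, each particle thus loses $\frac23\log t+O(1)$ nats. The
coefficient is the Kardar--Parisi--Zhang (KPZ) exponent. At $t=n^a$ with $0\le a<1$, the
fraction of the initial information that survives tends to $1-2a/3$. The last third is
lost on the linear time scale: at $t=\tau n$ with $0<\tau\le1$, the surviving fraction on
the segment tends to $(1-\tau)/3$.

For $1\le t\le n$, no initial law gives more than $n\log(n/t^{2/3})+O(n)$. The uniform law
therefore attains the capacity of the ordering channel up to $O(n)$ when
$1\le t\le n/\log n$.

\paragraph{Linear entropy from a fixed word.}
For every fixed initial word and every $t\ge0$, in both geometries,
\[
 H(W_t)\le Cn .
\]
So for each $\varepsilon>0$, some set of at most $e^{Cn/\varepsilon}$ of the $n!$ words has
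probability at least $1-\varepsilon$. This applies to the oriented swap process from the
fully unsorted word at times of order $n$. At such times single particles have
macroscopically random positions and the limit shape has an absolutely continuous
part~\cite{AHR}, so one might have expected entropy of order $n\log n$. For a random initial
word the bound gives $H(W_t)=I(W_0;W_t)+O(n)$. Hence \eqref{eq:segment} is also the entropy
of a uniformly shuffled list while it is being sorted.

\paragraph{Chains and convoys.}
Both results rest on Proposition~\ref{prop:local}. The effect of the clocks up to time $t$
is described by one random permutation of $\Z$. In the bulk, a square of side $t^{2/3}$
contains on average $O(t^{1/3})$ points of its graph. We show that the number of decreasing
chains needed to cover these points is tight, and that their projections on the two axes
are sparse. Every input is sorted along each chain, which limits the information that can
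pass. Sparseness forces the points into convoys, which limits the entropy.

\paragraph{Long-range swaps.}
For the long-range swap dynamics with a uniform initial word, the information is
$n\log(n/t^{1/2})+O(n)$ for $1\le t\le n^2$, and is of order $n^3/t$ for $t\ge n^2$. The
two-particle comparison of \cite{Lee} is therefore reversed for many particles. The TASEP
loses $\frac23\log t$ nats per particle instead of $\frac12\log t$, and its information
falls to order one at time $n^2$ instead of $n^3$.

\subsection{Relation to existing work}

The closest work is \cite{Lee}, from which we take the question and, in
Section~\ref{sec:LR}, the Poisson coordinates for long-range swaps. Its estimates are not
uniform in $n$ \cite[Remark~4.9]{Lee}. Information loss with a growing number of cards was
studied for riffle shuffles in \cite{TT,SGO}.

For the oriented swap process, the known results include the limit shape and
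trajectories~\cite{AHR} and the fluctuations of the absorption time~\cite{BGR}. Limit shapes
of related random Demazure products are found in \cite{Defant}. Amir, Angel and
Valk\'o~\cite{AAV} discovered convoys of particles with equal limiting speeds, whose scaling
limit is studied in \cite{BSS}. The multispecies height function converges to the Airy
sheet~\cite{ACH}, and in that limit the endpoint pairs of disjoint geodesics form a set of
dimension $1/2$~\cite{BGH}. These results suggest the structure described above, but limits
of this kind do not control entropy, which depends on the lattice scale. We know of no
earlier determination of the entropy or the ordering information of these processes for
growing $n$.

Several of our tools are adapted from earlier work. The variational formula is due to
Sepp\"al\"ainen~\cite{Sep}, and the reduction of finite systems to the infinite one follows
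\cite{AHR}. Lemma~\ref{lem:rains} is a form of an identity of Rains~\cite{Rains}, and its use
in Lemma~\ref{lem:stat} follows Emrah, Janjigian and Sepp\"al\"ainen~\cite{EJS}. The
comparison of increments with stationary processes follows Cator and Pimentel~\cite{CP}. For
exponential last-passage percolation, Basu, Hoffman and Sly~\cite{BHS} showed that few
disjoint geodesics cross a rectangle on the KPZ scale. Our bound on the number of chains is
the analogous statement, and we prove it by the two-sided random walk argument of Bal\'azs,
Busani and Sepp\"al\"ainen~\cite{BBS}. We give full proofs because the multispecies coupling
differs from the last-passage coupling \cite[Section~1.6]{BSS}, and because we need
uniformity in the density. The $t^{2/3}$ fluctuations of a second-class particle, which
underlie our lower bound, are well known~\cite{BS}. Bounding the number of linear extensions
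of a partial order through its chains is classical in the theory of sorting~\cite{KK}.

\subsection{Organization of the paper}

Section~\ref{sec:model} expresses the word through the permutation generated by the clocks.
Section~\ref{sec:stat} collects stationary estimates, and Section~\ref{sec:local} uses them
to describe that permutation locally. Sections~\ref{sec:entropy} and~\ref{sec:info} prove the
entropy bound and the information formulas. Section~\ref{sec:LR} treats long-range swaps, and
Section~\ref{sec:discussion} lists open problems.

\section{The particle model and its height functions}\label{sec:model}

It is convenient to let smaller labels be stronger. We call the $k$th strongest of the
$n\ge2$ particles \emph{class} $k$. The letters $c,C$ denote positive absolute constants,
and $\nabla h(y)=h(y)-h(y-1)$.

\begin{definition}[Multispecies TASEP]
A configuration is a map $\xi\colon\Z\to[-\infty,\infty]$. The bonds $(x,x+1)$ carry
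independent rate-one Poisson clocks. At a ring, the two labels are exchanged if
$\xi(x)<\xi(x+1)$. Initially the classes $1,\dots,n$ occupy the sites $1,\dots,n$ in an order
$W_0$ independent of the clocks. On the \emph{line}, all other sites have label $+\infty$. On
the \emph{segment}, the sites $x\le0$ have label $+\infty$ and the sites $x>n$ have label
$-\infty$. The word $W_t$ is the left-to-right order of the classes at time $t$.
\end{definition}

Let $D_k(t)$ count the stronger classes to the left of class $k$, and $D_k'(t)$ the weaker
classes to its right. Both counts are nonincreasing in $t$, and $(D_k(t))_{k\le n}$ determines
$W_t$. For uniform $W_0$, the $D_k(0)$ are independent and uniform on $\{0,\dots,k-1\}$.

Class $k$ is \emph{free} at time $t$ if $D_k(t)>0$ and, on the segment, also $D_k'(t)>0$.
Otherwise it is \emph{settled}. A set of classes is \emph{sorted} if strength increases from
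left to right within it. The classes with $D_k(t)=0$ are sorted, and so are those with
$D_k'(t)=0$.

\paragraph{The permutation generated by the clocks.}
Fix $t$. Start with label $x$ at every site $x\in\Z$, and let $\pi(x)$ be the position of
label $x$ at time $t$. The law of the graph $\Gamma=\{(x,\pi(x)):x\in\Z\}$ is invariant under
diagonal translations. Reflecting the clocks in space replaces $\pi(x)$ by $-\pi(-x)$.
Reversing them in time replaces $\pi$ by $\pi^{-1}$; see \cite{AHR} and
\cite[Lemma~3.1]{AAV}. Put
\[
 L(x,y)=-\#\{a\le x:\pi(a)>y\}.
\]
Then
\begin{equation}\label{eq:grad}
 L(x,y)-L(x,y-1)=\one\{\pi^{-1}(y)\le x\},\qquad L(x,y)-L(x-1,y)=-\one\{\pi(x)>y\},
\end{equation}
and for $x<x'$ and $y<y'$,
\begin{equation}\label{eq:monge}
 L(x,y)+L(x',y')-L(x,y')-L(x',y)=\bigl|\Gamma\cap\bigl((x,x']\times(y,y']\bigr)\bigr|\ge0 .
\end{equation}

For every $u$, the configuration $\one\{\xi\le u\}$ evolves as a single-species TASEP. A
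\emph{height function} for it is a map $h\colon\Z\to\Z$ with $\nabla h=\one\{\xi\le u\}$. A
ring of $(x,x+1)$ replaces $h(x)$ by $\max\{h(x-1),h(x+1)-1\}$. We write $h_t$ for the result
at time $t$.

\begin{lemma}[Variational formula]\label{lem:var}
For every height function $h$,
\begin{equation}\label{eq:var}
 h_t(y)=\max_{x\in\Z}\,[h(x)+L(x,y)].
\end{equation}
Call a site attaining the maximum a \emph{maximizer for $y$}.
\begin{enumerate}
\item[(i)] If $y<y'$ have maximizers $x$ and $x'$ with $x>x'$, then both sites are maximizers
for both $y$ and $y'$.
\item[(ii)] If $x$ is a maximizer for $y-1$ and $x'$ is one for $y$, then
\[
 \one\{\pi^{-1}(y)\le x\}\le\nabla h_t(y)\le\one\{\pi^{-1}(y)\le x'\}.
\]
This also holds for a maximum restricted to an interval of sites.
\item[(iii)] If $y<y'$ and $\pi^{-1}(y)>\pi^{-1}(y')$, then $\xi_t(y)\ge\xi_t(y')$ for every
initial configuration.
\end{enumerate}
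\end{lemma}

\begin{proof}
The update commutes with suprema and with adding constants, and $h_t(y)$ depends on finitely
many rings. We have $h=\sup_x[h(x)+\min(0,\cdot-x)]$, and $\min(0,\cdot-x)$ evolves into
$L(x,\cdot)$. This gives \eqref{eq:var}. Part (i) follows from \eqref{eq:monge}, and (ii)
from \eqref{eq:grad}.

For (iii), suppose that $y<y'$ and $\xi_t(y)<\xi_t(y')$. A height function for the threshold
$u=\xi_t(y)$ has $\nabla h_t(y)=1$ and $\nabla h_t(y')=0$. By (i) we can choose maximizers
$x\le x'$ for $y$ and $y'-1$. Then (ii) gives $\pi^{-1}(y)\le x\le x'<\pi^{-1}(y')$.
\end{proof}

\paragraph{The finite systems.}
Fix an initial word and a class $k$, starting at site $x$. For $0\le a\le n$, let $X^+(a)$ and
$X^-(a)$ count the classes $\le k$ and $<k$, respectively, that start in $[1,a]$. Set
\begin{equation}\label{eq:Y}
 Y^\pm(y)=\max_{0\le a\le n}\,[X^\pm(a)+L(a,y)],\qquad g^\pm(y)=X^\pm(n)+y-n .
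\end{equation}
The functions $Y^\pm$ are the heights at time $t$ of two TASEPs that differ by one particle.
Hence $Y^+=Y^-+\one_{[Q,\infty)}$ for some site $Q$. Define
\begin{equation}\label{eq:Dhat}
 \widehat D=Y^-(Q),\qquad
 \widehat D'=Y^+(Q)-g^+(Q)=D_k'(0)+\widehat D-D_k(0)-(Q-x).
\end{equation}

\begin{lemma}[Free particles]\label{lem:finite}
The configurations $\one\{\xi_t\le k\}$ and $\one\{\xi_t<k\}$ have heights $\max(0,Y^\pm)$ on
the line and $\max(0,g^\pm,Y^\pm)$ on the segment. Class $k$ is free if and only if
$\widehat D>0$ and, on the segment, also $\widehat D'>0$. In that case it is at site $Q$, and
$D_k(t)=\widehat D$ and $1\le\pi^{-1}(Q)\le n$.
\end{lemma}

\begin{proof}
The height formulas hold at time zero. They persist because the updates fix $0$ and $g^\pm$
and commute with maxima.

Class $k$ is at the unique site $y$ where the two heights have different increments. Consider
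their four values at $y-1$ and $y$. The least of these is $D_k(t)$, and on the segment their
least excess over $g^\pm$ is $D_k'(t)$. The corresponding quantities for $Y^\pm$ at $Q-1$ and
$Q$ are $\widehat D$ and $\widehat D'$. If the relevant quantities are positive in either
description, then the heights equal $Y^\pm$ at the two sites in question. So $y=Q$ and the two
descriptions agree. The bound on $\pi^{-1}(Q)$ follows from Lemma~\ref{lem:var}(ii), since
$\nabla Y^-(Q)=0$ and $\nabla Y^+(Q)=1$.
\end{proof}

\section{Comparison with stationary processes}\label{sec:stat}

For a density $p\in(0,1)$, put
\begin{equation}\label{eq:scales}
 \chi=p(1-p),\qquad v=1-2p,\qquad \sigma=(\chi^2t)^{1/3},\qquad
 \ell=\frac{\sigma^2}{\chi}=\frac{\chi t}{\sigma}.
\end{equation}
Here $v$ is the characteristic speed, and $\sigma$ and $\ell$ are the scales of height and
space. If $\sigma\ge1$, then $\ell\ge4$. All initial data in this section are independent of
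the clocks.

\subsection{An exponential moment}

Write $p(\lambda)=e^\lambda/(1+e^\lambda)$. Let $h^{\alpha,\gamma}$ vanish at $0$ and have
independent Bernoulli increments, with mean $p(\alpha)$ at sites $\le0$ and mean $p(\gamma)$
at sites $\ge1$.

\begin{lemma}\label{lem:rains}
Fix $y\in\Z$ and put $\mu(\lambda)=p(\lambda)y-p(\lambda)(1-p(\lambda))t$. For all real
$\alpha,\gamma$,
\[
 \E\exp\bigl\{(\alpha-\gamma)h_t^{\alpha,\gamma}(y)\bigr\}
 \le\exp\int_\gamma^\alpha\mu(\lambda)\,d\lambda .
\]
\end{lemma}

\begin{proof}
Put $a=p(\alpha)$ and $b=p(\gamma)$. Consider first the TASEP $\eta_t$ on $[-N,N]$, with entry
rate $a$ at the left end and exit rate $1-b$ at the right end. Let $\nu$ be the initial product
law, and weight every jump across $(0,1)$ by $e^{\gamma-\alpha}$.

Apply the weighted forward generator to $\nu$ and divide by $\nu(\eta)$. Each bond $(x,x+1)$
contributes $\eta(x+1)-\eta(x)$. This includes the bond $(0,1)$, where the weight cancels the
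ratio of the $\nu$-masses. The two ends contribute $\eta(-N)-a$ and $b-\eta(N)$. The total is
$b-a$, so
\[
 \E\bigl[e^{(\alpha-\gamma)h_t(0)};\,\eta_t=\eta\bigr]=e^{(b-a)t}\nu(\eta).
\]
Under $\nu$, the mean of $e^{(\alpha-\gamma)(h(y)-h(0))}$ is $((1-b)/(1-a))^y$, for either
sign of $y$. The asserted formula therefore holds with equality in the finite system. Let
$N\to\infty$ and use Fatou's lemma.
\end{proof}

\begin{lemma}[Stationary estimates]\label{lem:stat}
Let $h(0)=0$, let the increments of $h$ be independent Bernoulli variables of mean $p$, and let
$1\le K\le\sigma$.
\begin{enumerate}
\item[(i)] For each $y$, with probability at least $1-Ce^{-cK^3}$, all maximizers for $y$ are
within $K\ell$ of $y-vt$.
\item[(ii)] If $|y-vt|\le3K\ell$, then $\E|h_t(y)-(py-\chi t)|\le CK\sigma$.
\item[(iii)] For each real $x$, with probability at least $1-Ce^{-cK^3}$,
\[
\begin{aligned}
 \one\{\pi^{-1}(y)\le x\}&\le\nabla h_t(y)&&\text{for all }y\ge x+vt+K\ell,\\
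 \one\{\pi^{-1}(y)\le x\}&\ge\nabla h_t(y)&&\text{for all }y\le x+vt-K\ell .
\end{aligned}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=p(\lambda)$. Couple the increments of all the $h^{\alpha,\gamma}$ monotonically, with
$h=h^{\lambda,\lambda}$. At a parameter of density $q$ we have $\mu'=q(1-q)(y-(1-2q)t)$.

(i) By translation and particle--hole symmetry, it suffices to bound the probability of the
event $E$ that some maximizer is nonnegative, when $y-vt\le-K\ell$. Let
$\beta=\varepsilon K/\sigma$, with $\varepsilon$ a small absolute constant. Raising the density
raises the initial heights on the right of $0$ and lowers them on the left. On $E$, both
$h^{\lambda,\lambda+\beta}$ and $h^{\lambda+2\beta,\lambda+\beta}$ therefore have a nonnegative
maximizer for $y$, so their heights at $(y,t)$ agree. By Cauchy--Schwarz and
Lemma~\ref{lem:rains},
\[
 \PP(E)\le\E\exp\tfrac\beta2\bigl\{h_t^{\lambda+2\beta,\lambda+\beta}(y)
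                                  -h_t^{\lambda,\lambda+\beta}(y)\bigr\}
 \le\exp\frac12\int_\lambda^{\lambda+\beta}[\mu(s+\beta)-\mu(s)]\,ds .
\]
On $[\lambda,\lambda+2\beta]$ we have $q(1-q)\asymp\chi$ and
$y-(1-2q)t\le-K\ell+C\beta\chi t\le-K\ell/2$. Thus $\mu'\le-cK\sigma^2$ there, and the exponent
is at most $-cK^3$.

(ii) Take $\beta=1/\sigma$. The inequality
$h\le\max(h^{\lambda+\beta,\lambda},h^{\lambda,\lambda-\beta})$ holds at time zero and hence at
time $t$. Also $|\mu'|\le CK\sigma^2$ on $[\lambda-\beta,\lambda+\beta]$. So
$Z=(h_t(y)-\mu(\lambda))/\sigma$ satisfies $\E e^Z\le2e^{CK}$. By stationarity $\E Z=0$, and
therefore $\E|Z|=2\E Z_+\le CK$.

(iii) We may assume $K\ge2$. Apply (i), with $K/2$, at $\lceil x+vt+K\ell\rceil-1$ and at
$\lfloor x+vt-K\ell\rfloor$. Then use Lemma~\ref{lem:var}(i) and (ii).
\end{proof}

Translation invariance gives $\PP(\pi(0)\ge y)=\PP(\pi^{-1}(y)\le0)$. Part (iii) with
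$p=\varepsilon$ and $K=\sigma$, together with reflection, thus yields
\begin{equation}\label{eq:edge}
 \PP\bigl(|\pi(0)|\ge(1-\varepsilon)t\bigr)\le2\varepsilon+Ce^{-c\varepsilon^2t},
 \qquad 0<\varepsilon\le\tfrac12 .
\end{equation}
When $\sigma<1$ this bound is trivial.

\subsection{Two densities}

We use the following theorem of Ferrari and Martin~\cite{FM}; see also
\cite[Theorems~2.1 and~2.2]{AAV}. Let $p_-<p_+$. Consider the stationary discrete-time queue
whose time runs from right to left, with independent Bernoulli arrivals of mean $p_-$ and
services of mean $p_+$. A customer may be served at its arrival site. Let $\eta^+$ be the
service sequence and $\eta^-\le\eta^+$ the departure sequence. Then $\eta^\pm$ are Bernoulli
sequences of means $p_\pm$, and the law of $(\eta^-,\eta^+)$ is stationary for two TASEPs with
common clocks. We call it a \emph{stationary pair}.

\begin{lemma}\label{lem:pair}
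Let $p_\pm=p\pm\delta\chi$ with $0<\delta\le1/2$. For each $z$, the sequences
$(\eta^+(y))_{y\le z}$ and $(\eta^-(y))_{y>z}$ are independent. The probability that $\eta^-$
and $\eta^+$ differ somewhere on $r$ given consecutive sites is at most
$C\delta(\delta\chi r+\sqrt{\chi r})$.
\end{lemma}

\begin{proof}
Departures to the right of $z$ depend only on arrivals and services to the right of $z$. This
proves the independence.

The queue length on entering an interval is independent of the arrivals and services inside
it. It is geometric with ratio $p_-(1-p_+)/(p_+(1-p_-))\ge1-2\delta$, so each of its atoms is at
most $2\delta$. A service in the interval is unused only if this length is less than the
maximal excess of services over arrivals, counted from the right end. By Doob's inequality,
that maximum has mean at most $2\delta\chi r+C\sqrt{\chi r}$.
\end{proof}

\section{Chains and sparse projections}\label{sec:local}

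A \emph{chain} is a subset of $\Gamma$ along which $y$ decreases as $x$ increases. For a square
$B$, let $M(B)=|\Gamma\cap B|$, and let $\Lambda(B)$ be the least number of chains covering
$\Gamma\cap B$. By Dilworth's theorem, $\Lambda(B)$ is the length of a longest increasing
sequence in $\Gamma\cap B$. For an integer $r\ge1$, divide $\Z^2$ into $r\times r$ cells, and
let $M_r(B)$ count the cells that meet $\Gamma\cap B$. With the scales \eqref{eq:scales}, put
\[
 B_J=\{(x,y):|x|\le J\ell,\ |y-vt|\le J\ell\}.
\]
The events in this section depend only on the clocks and on independent initial data of
auxiliary stationary processes.

\begin{proposition}[Local structure]\label{prop:local}
Let $1\le J\le\sigma/100$. There is an event $G$ with $\PP(G^c)\le Ce^{-c\sigma^3}$ such that
\begin{equation}\label{eq:chains}
 \E\bigl[M(B_J)\log(1+\Lambda(B_J));\,G\bigr]\le CJ^2\sigma\log(2J).
\end{equation}
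If $J=1$ and $1\le r\le\ell$, then also
\begin{equation}\label{eq:cells}
 \E\bigl[M_r(B_1);\,G\bigr]\le C\sigma(\chi r)^{-1/16}.
\end{equation}
\end{proposition}

Let $V_r(B)$ be the number of rows of cells that meet $\Gamma\cap B$, plus the number of such
columns.

\begin{lemma}\label{lem:K}
Let $1\le K\le\sigma/50$. There is an event $G_K$ with $\PP(G_K^c)\le Ce^{-cK^3}$ such that,
for the square $B_K$ and $1\le r\le\ell$,
\[
 \E[M^2;G_K]\le CK^4\sigma^2,\qquad
 \E[V_r;G_K]\le\frac{CK^3\sigma}{\sqrt{\chi r}},\qquad
 \E[\Lambda;G_K]\le CK^3 .
\]
\end{lemma}

\begin{proof}
We discard a bounded number of events of probability at most $Ce^{-cK^3}$, and let $G_K$ be
what remains. Every density used below is within $\chi/2$ of $p$ or of $1-p$. Its scales are
therefore comparable to $\sigma$ and $\ell$.

\emph{Projections.} This step needs only $K\le\sigma/25$. Run a stationary pair with
$\delta=4K/\sigma$. Its two characteristic displacements are $vt\mp8K\ell$, and its spatial
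scales are at most $2\ell$. By Lemma~\ref{lem:stat}(iii) we may assume that, for
$|y-vt|\le K\ell$,
\[
 \eta_t^-(y)\le\one\{\pi^{-1}(y)\le-2K\ell\},\qquad
 \one\{\pi^{-1}(y)\le K\ell\}\le\eta_t^+(y).
\]
Every $(x,y)\in\Gamma\cap B_K$ then has $\eta_t^-(y)\ne\eta_t^+(y)$. The number of such sites
$y$ is a difference of two binomial variables, with $L^2$ norm at most
$C(K\ell\delta\chi+\sqrt{K\ell\chi})\le CK^2\sigma$. This bounds $M$.

By Lemma~\ref{lem:pair} and $\sqrt{\chi r}\le\sigma$, the expected number of rows containing
such a site is at most
\[
 \frac{CK\ell}{r}\,\delta\bigl(\delta\chi r+\sqrt{\chi r}\bigr)
 \le\frac{CK^3\sigma}{\sqrt{\chi r}} .
\]
For the columns, reverse the clocks in time. This transposes $\Gamma$, and the transpose of
$B_K$ lies in a diagonal translate of the square $B_{2K}$ for density $1-p$.

\emph{Chains and midpoints.} Let $\pi_1,L_1$ and $\pi_2,L_2$ belong to the time intervals
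$[0,t/2]$ and $[t/2,t]$. By \eqref{eq:var}, $L(x,y)=\max_zf_{x,y}(z)$, where
$f_{x,y}(z)=L_1(x,z)+L_2(z,y)$. This function tends to $-\infty$ as $|z|\to\infty$, and
\begin{equation}\label{eq:f}
 \nabla f_{x,y}(z)=\one\{\pi_1^{-1}(z)\le x\}+\one\{\pi_2(z)\le y\}-1 .
\end{equation}
Its leftmost maximizer $z(x,y)$ is therefore nondecreasing in both variables.

If $z(x-1,y-1)=z(x,y)$, then using this site for all four terms gives
\[
 L(x-1,y-1)+L(x,y)\le L(x-1,y)+L(x,y-1).
\]
By \eqref{eq:monge} this is impossible when $(x,y)\in\Gamma$. So $z(x,y)$ increases strictly
along any increasing sequence in $\Gamma$. Hence $\Lambda(B_K)$ is at most the number of values
that $z(x,y)$ takes on $B_K$.

\emph{Counting midpoints.} For $s\in\{\pm1,\pm7\}$, run a stationary TASEP of density
$p+sK\chi/\sigma$ with the clocks of the first half. Independently, run one of density
$1-p+sK\chi/\sigma$ with the reversed clocks of the second half. In each half, couple the
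processes with $s=\pm7$ as a stationary pair. Let $\eta^s$ and $\tilde\eta^s$ be the final
configurations, and put $\zeta^s=\eta^s+\tilde\eta^s-1$. This sequence is i.i.d., and
\[
 \PP(\zeta^s(z)=\pm1)=\chi\pm\epsilon+\epsilon^2,\qquad \epsilon=sK\chi/\sigma .
\]
The spatial scales of these processes at time $t/2$ are at most $\ell$. Put $z_0=vt/2$, and
apply Lemma~\ref{lem:stat}(iii) to both indicators in \eqref{eq:f}, at the extreme values of
$x$ and $y$. We may then assume that, for all $(x,y)\in B_K$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
 \nabla f_{x,y}(z)&\le\zeta^s(z)&&\text{for all }z\ge z_0+(2-s)K\ell,\\
 \nabla f_{x,y}(z)&\ge\zeta^s(z)&&\text{for all }z\le z_0-(2+s)K\ell .
\end{aligned}
\end{equation}

Consider a lazy nearest-neighbor walk from $0$ with up and down probabilities $a<b$. By the
exponential martingale, it is nonnegative at some time $\ge j$ with probability at most
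$\exp\{-j(\sqrt b-\sqrt a)^2\}$. For $\zeta^{-1}$ and $-\zeta^{1}$ we have
$(\sqrt b-\sqrt a)^2\asymp K^2/\ell$. Use the first line of \eqref{eq:sandwich} with $s=-1$ and
the second with $s=1$. We may thus assume that $|z(x,y)-z_0|\le4K\ell$ throughout $B_K$.

Now use \eqref{eq:sandwich} with $s=\pm7$. If $z=z(x,y)$ for some $(x,y)\in B_K$, then
\begin{equation}\label{eq:twosided}
 \sum_{i=z-j+1}^{z}\zeta^{7}(i)\ge1\quad(1\le j\le\ell),\qquad\qquad
 \sum_{i=z+1}^{z+j}\zeta^{-7}(i)\le0\quad(1\le j\le\ell).
\end{equation}
By Lemma~\ref{lem:pair}, these two events are independent. The first requires an initial
upward step, which has probability at most $C\chi$. Apart from this, each requires a lazy walk
started at $1$ to stay positive for at least $\ell/2$ steps.

These walks have upward drift, and their up and down probabilities are of order $\chi$ with
ratio $1+O(K/\sigma)$. Let $w=\lceil\sigma/K\rceil$. By the gambler's ruin formula, such a walk
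reaches $w$ before $0$ with probability at most $C/w$. Optional stopping for its square then
bounds the mean exit time from $(0,w)$ by $Cw/\chi$. So it stays positive for $\ell/2$ steps
with probability at most $C/w+Cw/(\chi\ell)\le CK/\sigma$.

The probability of \eqref{eq:twosided} is therefore at most $C\chi K^2/\sigma^2=CK^2/\ell$.
Summing over $|z-z_0|\le4K\ell$ gives the bound on $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $K$ run over those of $J,2J,4J,\dots$ that are at most $\sigma/50$, and put
$G=\bigcup_KG_K$. The last value exceeds $\sigma/100$, which gives the bound on $\PP(G^c)$. Let
$G_K'$ be the event that $G_K$ is the first of these events to occur. Then
$\PP(G_K')\le Ce^{-c(K/J)^3}$. Since $B_J\subset B_K$, Lemma~\ref{lem:K} and H\"older's
inequality give
\[
 \E[M\log(1+\Lambda);G_K']\le CK^2\sigma\log(2K)\,\PP(G_K')^{1/4}.
\]
Summing over $K$ proves \eqref{eq:chains}.

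Each new cell met along a chain lies in a new row or a new column. Hence
$M_r\le\Lambda V_r$, and so $M_r\le M^{7/8}\Lambda^{1/8}V_r^{1/8}$. H\"older's inequality gives
\[
 \E[M_r;G_K']\le CK^{5/2}\sigma(\chi r)^{-1/16}\,\PP(G_K')^{5/16}.
\]
Summing again proves \eqref{eq:cells}.
\end{proof}

\section{The entropy produced by the clocks}\label{sec:entropy}

\begin{theorem}[Linear entropy]\label{thm:entropy}
On the line and on the segment, $H(W_t)\le Cn$ for every $n\ge2$, every $t\ge0$ and every fixed
initial word. Consequently $H(W_t)=I(W_0;W_t)+O(n)$ for every law of $W_0$.
\end{theorem}

The order $n$ cannot be improved. Start the segment from $1,2,\dots,n$, take $t=1$, and
condition on the clocks of the bonds $(2j,2j+1)$. The pairs enclosed between two silent bonds
are exchanged independently with probability $1-e^{-1}$, so $H(W_1)\ge cn$.

The proof shows that each particle has a companion that both starts and ends near it. Put
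\[
 R_x=\min_{a<x}\max\{x-a,\ |\pi(x)-\pi(a)|\}.
\]

\begin{lemma}[Convoys at finite times]\label{lem:convoy}
For all $t\ge0$ and $r\ge1$, $\PP(R_0>r)\le Cr^{-c}$.
\end{lemma}

\begin{proof}
Each label moves at rate at most two, so $\E R_0\le\E|\pi(0)-\pi(-1)|\le1+4t$. Markov's
inequality settles $r\ge(1+t)^2$. By monotonicity in $r$, and after decreasing $c$, it remains
to treat large integers $r\le\sqrt t$.

Put $\varepsilon=r^{-1/4}$. By \eqref{eq:edge},
$\PP(|\pi(0)|\ge(1-\varepsilon)t)\le C\varepsilon$. Cover the remaining range by intervals
$\{|y-vt|\le\ell/2\}$ with $|v|\le1-\varepsilon$, each with its own scale $\ell$, so that no
point lies in more than two of them. Their total length is at most $Ct$. For each of them,
$\chi\ge\varepsilon/4$, $r\le\ell$ and $\sigma^3\ge t^{3/4}/16$.

A cell contains at most one point $(x,\pi(x))$ with $R_x>r$. Averaging over $|x|\le\ell/2$ and
using \eqref{eq:cells} and $\sigma/\ell=\ell/t$, we obtain
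\[
 \PP\bigl(R_0>r,\ |\pi(0)-vt|\le\ell/2\bigr)\le\frac C\ell\,\E M_r(B_1)
 \le C\,\frac\ell t\,(\varepsilon r)^{-1/16}+Ce^{-ct^{3/4}} .
\]
Summing over the intervals proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $\Sigma$ be the relative order of $\pi(1),\dots,\pi(n)$, and build it by inserting
$x=1,\dots,n$ in turn. If $R_x<x$, then $x$ is inserted within $R_x$ places of one of the last
$R_x$ entries. If $R_x\ge x$, there are at most $R_x$ places altogether. Given $R_x$ and the
previous order, there are thus at most $2R_x^2$ possibilities. Lemma~\ref{lem:convoy} gives
\[
 H(\Sigma)\le n\bigl[H(R_0)+\E\log(2R_0^2)\bigr]\le Cn .
\]

By Lemma~\ref{lem:finite}, the word is determined by the functions $\max(0,Y^+)$ for
$1\le k\le n$. In \eqref{eq:Y} we have $0\le X^+\le n$ and
\[
 L(a,y)=L(0,y)-\#\{1\le b\le a:\pi(b)>y\}.
\]
We may therefore replace $L(0,y)$ by $\max\{L(0,y),-n\}$. This is minus the number of sites to
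the right of $y$ among the $n$ largest values of $\pi$ on $(-\infty,0]$. Mark these $n$ sites,
and also $\pi(1),\dots,\pi(n)$.

On the line, $W_t$ is determined by $\Sigma$ and the interlacing of the two kinds of marks. On
the segment, it suffices to know in addition the sorted list of all $2n$ marks, each truncated
to $[0,n+1]$. Given $\Sigma$, there are at most $\binom{2n}{n}\binom{3n+1}{2n}\le C^n$
possibilities.
\end{proof}

\section{The information in the word}\label{sec:info}

\begin{theorem}[Information for many particles]\label{thm:main}
Let $n\ge2$. If $W_0$ is uniform, then \eqref{eq:line} holds on the line and
\eqref{eq:segment} holds on the segment, with absolute implied constants. For every law of
$W_0$, in both geometries,
\begin{equation}\label{eq:capacity}
 I(W_0;W_t)\le n\log\frac{n}{t^{2/3}}+Cn,\qquad 1\le t\le n .
\end{equation}
\end{theorem}

The proof shows that a settled particle carries $O(1)$ nats, while a free particle determines
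its initial position up to the KPZ length. Until further notice, $W_0$ is uniform.

\subsection{The weak classes at long times}

\begin{lemma}\label{lem:weak}
There is an absolute constant $A\ge2$ with the following property. On the line, if $s=n^2/t$
and $k\ge As$, then
\[
 \PP(D_k(t)>0)\le Cs^{1/4}k^{-5/4}.
\]
Consequently the expected number of free classes $k\ge As$ is at most $C$, and
\begin{equation}\label{eq:weak}
 \sum_{As\le k\le n}H(D_k(t))\le Cs^{1/4}\log(2+1/s).
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=s/k\le1/A$ and $b=\theta^{1/4}k/n$. Then $b^2t=k\theta^{-1/2}$ and
$bt=n\theta^{-3/4}$. We take $A$ large and put $y_0=\lfloor(1-\frac32b)t\rfloor$.

At $y=y_0$ we have $\mu\le-b^2t/4$ for densities between $b$ and $\frac54b$. Apply
Lemma~\ref{lem:rains} with $p(\alpha)=\frac54b$ and $p(\gamma)=b$. Since
$L(0,\cdot)\le h_t^{\alpha,\gamma}$ and $k\le b^2t/8$, it gives
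$\PP(L(0,y_0)>-k)\le e^{-cb^2t}$.

Next apply Lemma~\ref{lem:stat}(iii), with $p=b$ and $K=\sigma/4$, to the clocks reversed in
time and reflected in space. It gives a Bernoulli sequence $\eta$ of mean $b$, independent of
$W_0$, such that with probability at least $1-Ce^{-cb^2t}$,
\begin{equation}\label{eq:dom}
 \one\{\pi(a)\ge y_0\}\le\eta(a)\qquad\text{for all }a\le bt/4-1 .
\end{equation}
This range includes all $a\le n$. The two exceptional probabilities are at most
$C\theta^{1/2}/k$.

Suppose that $L(0,y_0)\le-k$, that \eqref{eq:dom} holds, and that class $k$, starting at $x$, is
free. Then $Y^+(y_0)\le0<Y^+(Q-1)$, so $y=Q-1$ exceeds $y_0$. Since $Y^+(y)=Y^-(y)$, the maximum
defining $Y^+(y)$ is attained at some $a<x$. Comparing $a$ with $n$ gives
\[
 j:=X^+(n)-X^+(a)\le L(a,y)-L(n,y)\le\sum_{a<i\le n}\eta(i).
\]
Let $x_1>\dots>x_k$ be the initial sites of the classes $\le k$, and put $x_{k+1}=0$. We have
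shown that, for some $j\ge1$, class $k$ starts at one of $x_1,\dots,x_j$, and $\eta$ has at
least $j$ ones in $(x_{j+1},n]$.

Given these sites, the position of class $k$ among them is uniform. The $j$th rising factorial
moment of the order statistic $n+1-x_{j+1}$ of a uniform $k$-subset is
$\prod_{i=1}^j(j+i)(n+i)/(k+i)$. The event above therefore has probability at most
\[
 \sum_{j=1}^k\frac jk\,b^j\,\E\binom{n-x_{j+1}}{j}
 \le\frac1k\sum_{j\ge1}j\Bigl(\frac{4bn}{k}\Bigr)^j\le\frac{C\theta^{1/4}}k .
\]
This proves the first bound. For \eqref{eq:weak}, use
$H(D_k(t))\le\varepsilon\log(ek/\varepsilon)$ with $\varepsilon=\PP(D_k(t)>0)$.
\end{proof}

\subsection{The location of a tagged particle}

Assume now that $1\le t\le n^2$ on the line, or $1\le t\le n$ on the segment. Put
\[
 p_*=\min(1,n/t),\qquad m=np_*,\qquad S=p_*^2t=\min(t,n^2/t),\qquad \ell_*=p_*^{1/3}t^{2/3}.
\]
Then $1\le S\le m$, and
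\begin{equation}\label{eq:relations}
 p_*\ell_*=S^{2/3},\qquad \frac{\ell_*}{t}=p_*S^{-1/3},\qquad
 \frac n{\ell_*}=\frac m{S^{2/3}}\ge S^{1/3}.
\end{equation}
Call the classes $k\le k_0:=\min(n,\lceil Am\rceil)$ \emph{leading}, and let $F$ be the number
of free leading classes. For $t\le n$, all classes are leading. Set
\[
 \bar F=\int_0^1(n-pt)_+\,dp\quad\text{on the line},\qquad
 \bar F=n-t\quad\text{on the segment}.
\]
On the line, $\bar F$ equals $n-t/2$ for $t\le n$ and $n^2/(2t)$ for $t\ge n$. In the present
range, \eqref{eq:line} and \eqref{eq:segment} thus read
\begin{equation}\label{eq:goal}
 I(W_0;W_t)=\bar F\log(n/\ell_*)+O(m).
\end{equation}

Take independent uniform variables $(U_a)_{a\in\Z}$ on $(0,1)$, and let the class at site
$x\in[1,n]$ be the rank of $U_x$ among $U_1,\dots,U_n$. Write $p=U_x$. Call this particle
\emph{interior} if
\[
 p\le3Ap_*,\qquad p(1-p)\ge p_*S^{-1/8},
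\]
and $x$ is at distance at least $nS^{-1/8}$ from each of $0$, $n$, $pt$ and $n-(1-p)t$. With
$C_1$ a large absolute constant, call it \emph{$K$-typical} if it is interior and
\begin{equation}\label{eq:typical}
 |Q-x-vt|+|\pi^{-1}(Q)-x|\le C_1K\ell_*,\qquad
 |D_k(0)-\widehat D-p^2t|\le C_1KS^{2/3}.
\end{equation}
Here $k$ is its class and $v=1-2p$.

\begin{lemma}\label{lem:typical}
For $1\le K\le K_0:=S^{1/24}$, the expected number of leading particles that are not
$K$-typical is at most $Cm/K$. Moreover, $\E F=\bar F+O(m^{47/48})$.
\end{lemma}

\begin{proof}
\emph{Typical particles.} We may assume that $S$ is large. By a binomial tail bound, the
expected number of leading particles with $p>3Ap_*$ is $O(1)$. So the expected number of
leading particles that are not interior is $O(mS^{-1/8})$.

Condition on $U_x=p$ for an interior pair $(x,p)$. Its scales satisfy $\sigma\ge S^{1/4}\ge K$
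and $\ell\le C\ell_*$. Extend $X^+$ and $X^-$ to $\Z$ with increments $\one\{U_a\le p\}$ and
$\one\{U_a<p\}$. Let $h$ be $X^+$ with probability $p$ and $X^-$ otherwise. Then $h$ is a
stationary height function of density $p$.

Put $y_\pm=\lfloor x+vt\pm2K\ell\rfloor$. Use Lemma~\ref{lem:stat}(i) and (ii), together with
$pv-\chi=-p^2$ and $p\ell\ge\sigma^2$. With probability at least $1-C/K$, all maximizers for
$y_-$ lie in $[x-4K\ell,x)$, all maximizers for $y_+$ lie in $[x,x+4K\ell]$, and
\begin{equation}\label{eq:heights}
 |h_t(y_\pm)-h(x)+p^2t|\le4Kp\ell .
\end{equation}
By Lemma~\ref{lem:var}(i), all maximizers for $y\in[y_-,y_+]$ are then within $4K\ell$ of $x$.
In particular they lie in $[0,n]$.

For each such $y$, one of them is a maximizer for both $X^+$ and $X^-$: take the rightmost if
$h=X^-$, and the leftmost if $h=X^+$. This works because $X^+-X^-=\one_{[x,\infty)}$ and all
values are integers. Hence $Y^\pm$ are within one of $h_t$ on $[y_-,y_+]$. They agree at $y_-$
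and differ at $y_+$, so $y_-<Q\le y_+$. Lemma~\ref{lem:var}(ii) gives
$|\pi^{-1}(Q)-x|\le4K\ell$. Finally, $Y^-$ is nondecreasing and $X^-(x)=D_k(0)$, so
\eqref{eq:heights} gives the second bound in \eqref{eq:typical}. The expected number of
interior particles is at most $3Am$, and the first assertion follows.

\emph{Free particles.} Condition again on an interior pair. By Chebyshev's inequality, with
probability at least $1-C/K_0$,
\[
 D_k(0)=px+O(K_0\sqrt m),
\]
and on the segment also $D_k'(0)=(1-p)(n-x)+O(K_0\sqrt m)$. If the particle is $K_0$-typical as
well, then \eqref{eq:Dhat} and \eqref{eq:relations} give
\[
 \widehat D=p(x-pt)+O(mS^{-7/24}),\qquad
 \widehat D'=(1-p)\bigl(n-(1-p)t-x\bigr)+O(mS^{-7/24}),
\]
the second formula being for the segment. The main terms have absolute value at least
$mS^{-1/4}$. By Lemma~\ref{lem:finite}, the particle is then free exactly when $x>pt$ and, on
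the segment, $x<n-(1-p)t$. Sum over $x$ and integrate over $p$, using Lemma~\ref{lem:weak} for
the classes that are not leading. This gives $\E F=\bar F+O(m/K_0)$, a bound that is trivial
for bounded $S$. If $t\ge\sqrt n$, then $S\ge\sqrt m$ and we are done.

If $t<\sqrt n$, then $m=n$ and $\bar F=n+O(\sqrt n)$. A settled class has $D_k(0)\le n^{3/4}$ or
$D_k'(0)\le n^{3/4}$, or has moved more than $n^{3/4}$ times. The expected number of such
classes is $O(n^{3/4}\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Lower bound in \eqref{eq:goal}]
Let $\mathbf p=(p_1<\dots<p_n)$ be the order statistics of $U_1,\dots,U_n$. They are independent
of $(W_0,W_t)$. Since the $D_k(0)$ are independent,
\[
 I(W_0;W_t)=I(W_0;W_t,\mathbf p)\ge\sum_{k\le k_0}\bigl[\log k-H(D_k(0)\mid W_t,\mathbf p)\bigr].
\]
Put $w=S^{2/3}$ and $\Delta_k=D_k(0)-D_k(t)-p_k^2t$. We bound each conditional entropy by a
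cross entropy. If class $k$ is settled, use the uniform law on $\{0,\dots,k-1\}$. If it is free,
use the law on $\Z$ proportional to $(1+|j-D_k(t)-p_k^2t|/w)^{-2}$. This gives
\begin{equation}\label{eq:lower}
 I(W_0;W_t)\ge\E\sum_{\substack{k\le k_0\\ k\ \mathrm{free}}}
 \Bigl[\log\frac kw-C-2\log\Bigl(1+\frac{|\Delta_k|}w\Bigr)\Bigr].
\end{equation}
The sum of the terms $\log k$ is at least $\log F!\ge F\log m-m$.

By Lemmas~\ref{lem:finite} and~\ref{lem:typical}, for $1\le K\le K_0$ the expected number of
terms with $|\Delta_k|>C_1Kw$ is at most $Cm/K$. So the terms with $|\Delta_k|\le C_1K_0w$
contribute $O(m)$ to the sum of the last logarithms. For the other terms, note that
$\E[D_k(0)-D_k(t)]\le\min(t,k_0)\le CS$ and $\E p_k^2t\le CS$. Hence
$\E\log^2(1+|\Delta_k|)\le C\log^2(2S)$. By Cauchy--Schwarz, these terms contribute at most
$CmK_0^{-1/2}\log(2S)=O(m)$.

Since $m/w=n/\ell_*\in[1,m]$, \eqref{eq:lower} and Lemma~\ref{lem:typical} give
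\[
 I(W_0;W_t)\ge\E F\log(n/\ell_*)-Cm\ge\bar F\log(n/\ell_*)-Cm. \qedhere
\]
\end{proof}

\begin{proof}[Upper bound in \eqref{eq:goal}]
Let $\omega$ consist of the clocks and the auxiliary randomness of Section~\ref{sec:local}. It
is independent of $W_0$, so
\[
 I(W_0;W_t)\le I(W_0;W_t\mid\omega)=H(W_t\mid\omega).
\]
Let $W'$ be the restriction of $W_t$ to the leading classes. It determines $W_t$ together with
$(D_k(t))_{k>k_0}$. By \eqref{eq:weak}, $H(W_t\mid\omega)\le H(W'\mid\omega)+Cm$.

\emph{Squares.} Suppose first that $S$ is large. Tile the plane by the squares
\[
 B_{i,j}=[i\ell_*,(i+1)\ell_*)\times[j\ell_*,(j+1)\ell_*).
\]
Call a square \emph{admissible} if it contains a point $(x,x+(1-2p)t)$ with
\[
 1\le x\le n,\qquad p\le4Ap_*,\qquad p(1-p)\ge\tfrac12p_*S^{-1/8}.
\]
Such a square lies in a diagonal translate of the square $B_J$ for this density, where
$J=\max(1,2\ell_*/\ell)\asymp(p_*/\chi)^{1/3}$. We have $J\le CS^{1/24}$, $\sigma\ge cS^{1/4}$
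and $J^2\sigma\asymp S^{1/3}$, so Proposition~\ref{prop:local} applies. Call the square
\emph{good} if its event $G$ occurs. Let $\Pi$ be the set of points of $\Gamma$ in good
admissible squares. This set is determined by $\omega$.

The admissible squares occupy $O(n/\ell_*)$ columns. Within a column, their densities are
within $O(p_*S^{-1/3})$ of an arithmetic progression of step $\frac12p_*S^{-1/3}$. So each
column has $O(S^{1/3})$ admissible squares. Comparison with the integral of
$\log(Cp_*/\chi)$ shows that the sum of $\log(2J)$ over a column is also $O(S^{1/3})$. By
\eqref{eq:chains} and \eqref{eq:relations},
\begin{equation}\label{eq:total}
 \E\sum_{B\ \mathrm{good}}M(B)\log(1+\Lambda(B))\le C\frac{n}{\ell_*}S^{2/3}=Cm .
\end{equation}
In particular, $\E|\Pi|\le Cm$.

Call a free leading particle \emph{covered} if its site $Q$ satisfies
$(\pi^{-1}(Q),Q)\in\Pi$, and let $F'$ count the free leading particles that are not covered. For
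a $K_0$-typical particle, \eqref{eq:typical} shows that this point lies in an admissible square,
because $K_0\ell_*/t=p_*S^{-7/24}$. There are at most $Cm$ admissible squares. Each fails to be
good with probability at most $Ce^{-cS^{3/4}}$, and contains the points of at most
$\min(2\ell_*,k_0)\le CS$ leading particles. With Lemma~\ref{lem:typical}, this gives
\begin{equation}\label{eq:uncovered}
 \E F'\le CmS^{-1/24}.
\end{equation}
For bounded $S$ we declare no square good, and \eqref{eq:total} and \eqref{eq:uncovered} remain
true.

\emph{Colors.} Partition $\Gamma\cap B_{i,j}$ into $\Lambda(B_{i,j})$ numbered chains, by a
fixed rule. Give the points of chain $\nu$ the color $(i+j,\nu)$. All points of one color form a
chain, since $j$ decreases as $i$ increases when $i+j$ is fixed. By Lemma~\ref{lem:var}(iii),
the covered particles of one color are sorted. On admissible squares, $i+j$ takes at most
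$C(n/\ell_*+S^{1/3})\le Cn/\ell_*$ values.

\emph{The code.} Divide the leading classes into four types: those with $D_k(t)=0$, the other
settled ones, the covered ones, and the rest. Record the type of each class and of each place
in $W'$, at cost $k_0\log16$. It remains to give the order within each type. The first two
types are sorted. The last type costs at most $F'\log k_0$, where
$\log k_0\le\log(n/\ell_*)+\log(CS)$.

For the covered particles, record the subset of $\Pi$ that they use, at cost $|\Pi|\log2$. Then
list their colors in order of class. The color $(i+j,\nu)$ costs at most
$\log(Cn/\ell_*)+\log(\nu(\nu+1))$. These data determine the site of every covered particle,
because each color is sorted. By \eqref{eq:total} and \eqref{eq:uncovered},
\begin{equation}\label{eq:upper}
 H(W'\mid\omega)\le\E F\log(n/\ell_*)+Cm .
\end{equation}
Lemma~\ref{lem:typical} completes the proof of \eqref{eq:goal}.
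\end{proof}

\begin{proof}[The remaining assertions]
On the line with $t\ge n^2$, put $s=n^2/t$. If $s\le1/A$, then \eqref{eq:weak} covers all
classes and gives $H(W_t)\le Cs^{1/5}$. If $1/A<s\le1$, fewer than $A$ classes are omitted, and
$H(W_t)\le C$.

On the segment with $t\ge n$, settled classes stay settled. Lemma~\ref{lem:typical} at time $n$
thus gives $\E F=O(n^{47/48})$. The code above, with no covered particles, yields
$H(W_t)\le Cn+\E F\log n=O(n)$.

Finally, let $W_0$ have any law and let $1\le t\le n$, so that $m=n$ and $S=t$. The proof of
\eqref{eq:upper} used uniformity only through \eqref{eq:uncovered}. By
Lemma~\ref{lem:finite}, $F'$ is at most the number of $x\in[1,n]$ with $(x,\pi(x))\notin\Pi$.
For large $t$, such a point lies in an admissible square unless
$|\pi(x)-x|\ge(1-2t^{-1/8})t$. By \eqref{eq:edge}, this has probability at most $Ct^{-1/8}$. So
\eqref{eq:uncovered} still holds, and \eqref{eq:upper} with $F\le n$ gives
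\eqref{eq:capacity}.
\end{proof}

\section{Comparison with long-range swaps}\label{sec:LR}

Under long-range swaps on $\Z$, each particle moves at rate one to the first site on its right
that holds no stronger particle, and exchanges places with the content of that site. In this
section we number the species as in \cite{Lee}, from $1$ (weakest) to $n$ (strongest).

\begin{theorem}[Long-range swaps]\label{thm:LR}
Start $n\ge2$ distinct species on consecutive sites with a uniform word. Then
\[
 I_{\LR}(W_0;W_t)=n\log\frac n{\sqrt t}+O(n)\quad(1\le t\le n^2),\qquad
 I_{\LR}(W_0;W_t)\asymp\frac{n^3}t\quad(t\ge n^2).
\]
\end{theorem}

We use \cite[Theorem~3.1 and the proof of Corollary~4.7]{Lee}. Let $r_i$ be the position of
species $i$, and let $Z_i$ be $r_i$ minus the number of stronger particles on its left. The map
$r\mapsto Z$ is a bijection onto $\Z^n$, and $0\le r_i-Z_i<n$. A move of species $i$ increases
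$Z_i$ by one and fixes the other coordinates. Thus $Z_i(t)=Z_i(0)+N_i$, with independent Poisson
variables $N_i$ of mean $t$. For a uniform word on the sites $0,\dots,n-1$, the $Z_i(0)$ are
independent and uniform on $\{0,\dots,i-1\}$.

\begin{proof}
The information in the full configuration is
\[
 I(W_0;r(t))=\sum_{i=1}^n\bigl[H(Z_i(t))-H(N_i)\bigr].
\]
For $t\ge1$, the variance and the largest atom of $Z_i(t)$ give
$H(Z_i(t))=\log(i+\sqrt t)+O(1)$. For $1\le t\le n^2$, the sum is therefore
$n\log(n/\sqrt t)+O(n)$.

The word and the set of occupied sites determine $r(t)$. Let $q_y$ be the probability that $y$
is occupied. The law $(q_y/n)_y$ has mean distance at most $Cn$ from $t$, so its entropy is at
most $\log(Cn)$. The occupied set thus has entropy at most $\sum_yq_y\log(e/q_y)\le Cn$. This
proves the first formula.

Now let $t\ge n^2$. For $0\le j<n$, the relative entropy of $j+N_i$ with respect to $N_i$ is
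$\sum_{a=1}^j\E\log((N_i+a)/t)\le n^2/t$. Hence $I(W_0;r(t))\le n^3/t$.

For the lower bound, let $\Theta_i=\one\{r_i>r_1\}$ for $i\ge2$. This is a function of the word,
and a move of species $i$ cannot decrease it. So $\Theta_i=\one\{Z_i\ge\tau_i\}$, where $\tau_i$
depends only on the other coordinates and $|\tau_i-Z_1|\le n$. With probability at least $c$ we
have $Z_1(t)-t\in[2\sqrt t,3\sqrt t]$. For $0\le j\le i-2$, it follows that
\[
 \PP(\Theta_i=1\mid Z_i(0)=j+1)-\PP(\Theta_i=1\mid Z_i(0)=j)
 =\PP(N_i=\tau_i-j-1)\ge\frac c{\sqrt t}.
\]
Independence of the $Z_i(0)$ and Pinsker's inequality now give
\[
 I_{\LR}(W_0;W_t)\ge\sum_{i=2}^nI(Z_i(0);\Theta_i)
 \ge2\sum_{i=2}^n\Var\PP(\Theta_i=1\mid Z_i(0))\ge\frac{cn^3}t . \qedhere
\]
\end{proof}

\section{Summary and open problems}\label{sec:discussion}

For distinct species on consecutive sites and a uniform initial word, the ordering information
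of the TASEP is, to leading order, the number of free particles times the logarithm of the
ratio of $n$ to the KPZ length (Theorem~\ref{thm:main}). The clocks add only $O(1)$ nats of
entropy per particle, however long they run (Theorem~\ref{thm:entropy}). Under long-range swaps
the KPZ length is replaced by the diffusive one (Theorem~\ref{thm:LR}).

\paragraph{Second-order terms.}
We have not identified the $O(n)$ terms. Let $n\to\infty$ first and then $t\to\infty$. Does the
information lost per particle, minus $\frac23\log t$, converge? Does the entropy per particle
from the fully unsorted word converge, and can its limit be expressed through the speed process
of \cite{AAV}?

\paragraph{Very long times.}
The exponent $1/5$ in \eqref{eq:line} is not sharp, since two particles give $t^{-1/2}$
\cite[Theorem~5.2]{Lee}. We expect the information on the line to be of order $n/\sqrt t$,
uniformly for $t\ge n^2$.

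\paragraph{Partial asymmetry.}
If weaker particles may also overtake stronger ones, then \eqref{eq:var} and the exact sorting
along chains both fail. Is the loss per particle still $\frac23\log t+O(1)$, and is the entropy
from a fixed word still linear in $n$?

\end{document}
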